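\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal $\ell_p$ Subspace Embeddings for Even $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace embeddings are the basic tool for compressing a regression dataset. Given a matrix $A$ with $d$ columns, we want a matrix $B$ with few rows such that $\norm{Bx}_p^p=(1\pm\eps)\norm{Ax}_p^p$ for all $x$. When $p$ is not an even integer, the number of rows must grow essentially as $1/\eps^2$, except in very low dimension. For even $p\ge4$ the right dependence on $\eps$ has been open.

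We determine it for every fixed even $p\ge 4$ and all $d$ and $\eps$. Up to $\mathrm{polylog}(d)$ factors, the optimal number of rows is $\min\{d^{p/2}/\eps^{3/2},\,d^{(p+1)/2}/\eps,\,d^p\}$. If $B$ must consist of rescaled rows of $A$, the optimal number is $\min\{d^{p/2}/\eps^{2},\,d^{(p+1)/2}/\eps,\,d^p\}$, up to constants. In particular, a synthetic dataset for $\ell_p$ regression can be polynomially smaller than every reweighted subset of the same accuracy.
\end{abstract}

\section{Introduction}

Training on a small proxy for a large dataset saves time, memory and communication. The proxy may be a reweighted subset of the data, called a coreset. It may also consist of synthetic examples, as in sketching and dataset distillation~\cite{WZTE18}. In both cases, we would like to know how small it can be if it must preserve the loss of every model.

For linear regression with the $\ell_p$ loss, this is the \emph{subspace embedding problem}. Place each example, followed by its label, in a row of $A\in\R^{n\times d}$. The loss of a predictor $\beta$ is then $\norm{Ax}_p^p$ at $x=(\beta,-1)$. We ask for a matrix $B$ with $\norm{Bx}_p^p=(1\pm\eps)\norm{Ax}_p^p$ for all $x$. Let $N_p(d,\eps)$ be the number of rows that $B$ needs in the worst case. Let $S_p(d,\eps)$ be the corresponding number when $B$ must consist of rescaled rows of $A$.

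Importance sampling achieves $d^{\max\{1,p/2\}}/\eps^2$ rows, up to logarithmic factors~\cite{BLM89,LT91,CP15}. When $p$ is not an even integer and $d\gtrsim\log(1/\eps)$, the factor $1/\eps^2$ is essentially necessary, even with synthetic rows~\cite{LWW21}. Li~\cite{Li26b} recently gave a near-optimal lower bound for such $p$ in $d$ and $\eps$ jointly.

Even exponents behave differently, because the loss is a polynomial. For $p=2$, $d$ synthetic rows preserve it exactly. For even $p\ge4$, the best upper bound that we know of is
\[
N_p(d,\eps)\le S_p(d,\eps)=O\bigl(\min\{d^{p/2}/\eps^2,\ d^p\}\bigr),
\]
from Schechtman~\cite{Sch11} and Carath\'eodory's theorem; see the account in~\cite{Li26a}. Its order is correct for constant $\eps$~\cite{BDGJN77} and for $\eps=0$~\cite{dDK21}. In this paper we determine what happens between these two extremes.

\subsection{Our Contributions}

Fix an even $p\ge4$. Our bounds are summarized in Table~\ref{tab}. The upper bounds are in Theorem~\ref{thm:upper}, and the lower bounds are in Theorem~\ref{thm:lower}.

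\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Accuracy & Arbitrary rows, $N_p(d,\eps)$ & Rescaled rows, $S_p(d,\eps)$\\
\midrule
$d^{-1/2}\le\eps\le1/2$ & $d^{p/2}/\eps^{3/2}$ & $d^{p/2}/\eps^{2}$\\
$d^{-1}\le\eps\le d^{-1/2}$ & $d^{p/2}/\eps^{3/2}$ & $d^{(p+1)/2}/\eps$\\
$d^{-(p-1)/2}\le\eps\le d^{-1}$ & $d^{(p+1)/2}/\eps$ & $d^{(p+1)/2}/\eps$\\
$\eps\le d^{-(p-1)/2}$ & $d^p$ & $d^p$\\
\bottomrule
\end{tabular}
\caption{Optimal number of rows. The entries for $N_p$ are tight up to $\mathrm{polylog}(d)$ factors. The entries for $S_p$ are tight up to constants depending on $p$.}
\label{tab}
\end{table}

\paragraph{Upper bounds.} Our main construction uses $O(d^{p/2}\eps^{-3/2}\log^3d)$ rows. It repeatedly deletes a constant fraction of the rows, chosen by vector balancing. It then \emph{moves} some surviving rows to cancel most of the resulting error. The main difficulty is that moving a row changes all $p$ modes of the moment tensor at once, so the corrections for different modes interfere. We show that balancing keeps this interference small.

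\paragraph{Lower bounds.} Counting the parameters of $B$ cannot give the exponent $3/2$. Indeed, $O(d^{p/2}/\eps)$ rows suffice if negative weights are allowed (see the end of Section~\ref{sec:lower}). We use positivity instead. We construct matrices for which the rows of every embedding lie, on average, within relative distance $O(\sqrt\eps)$ of a fixed set of $d^{O(p)}$ directions. Each row then carries only $O(\log d)$ useful bits.

\subsection{Other Related Work}

Reis and Rothvoss~\cite{RR26} showed that $O(d/\eps^2)$ rows suffice for $p=1$. Li~\cite{Li26a} found the optimal dependence on $\eps$ for constant $d$ when $p$ is not even.

Repeated halving by discrepancy minimization is a standard way to build coresets~\cite{PT20}. Karnin and Liberty~\cite{KL19} apply it to tensor powers. Our bound $O(d^{(p+1)/2}/\eps)$ is their argument combined with Lewis's change of density~\cite{Lew78}. We use the Gram--Schmidt walk~\cite{BDGL18} with the augmented vectors of Harshaw et al.~\cite{HSSZ24}. Addanki et al.~\cite{AAMMR22} run that design recursively to subsample a population. We also use their observation that discarding small singular values bounds all leverage scores.

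Our chaining estimates follow the methods of~\cite{BLM89,GR07}. Nonnegative polynomials with finitely many zeros are a known tool for bounding the length of \emph{exact} representations~\cite{Rez92,dDK21}. Our lower bound combines a stable version of that tool with an encoding argument, in the spirit of~\cite{LWW21}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} Throughout, $p=2r\ge4$ is a fixed even integer, $d\ge2$, $0<\eps\le1/2$, and $L=\log(2d)$. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $p$. We write $\norm{\cdot}$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix. For a multilinear form $W$, $\norm{W}_{\rm inj}$ is its largest absolute value on unit vectors. For a matrix $A$ with rows $a_i$, let $F_A(x)=\sum_i\ip{a_i}{x}^p$.

\begin{definition}[Embedding]
A matrix $B$ is an \emph{$\eps$-embedding} of $A$ if $|F_B(x)-F_A(x)|\le\eps F_A(x)$ for all $x$. It is an \emph{$\eps$-coreset} if, in addition, its rows are multiples of rows of $A$. We let $N_p(d,\eps)$, respectively $S_p(d,\eps)$, be the least $m$ such that every matrix with $d$ columns has an $\eps$-embedding, respectively an $\eps$-coreset, with at most $m$ rows.
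\end{definition}

\begin{fact}[Known bounds]\label{fact:known}
Every matrix with $d$ columns has an exact coreset with at most $\binom{d+p-1}{p}\le d^p$ rows, by Carath\'eodory's theorem. Moreover, $S_p(d,\eps)\lesssim d^r/\eps^2$~\cite{Sch11} and $N_p(d,\eps)\gtrsim d^r$~\cite{BDGJN77}.
\end{fact}

\begin{lemma}[Lewis position]\label{lem:lewis}
Let $A$ have $n$ rows, and put $\kappa=n/(2d^r)$. After restricting to the row space and making an invertible linear change of variables, the rows $b_i$ satisfy $\sum_i\ip{b_i}{x}^p\ge\kappa\norm{x}^p$ for all $x$, and at least $n/2$ of them have $\norm{b_i}\le1$.
\end{lemma}
\begin{proof}
Let $d'\le d$ be the rank. By Lewis's theorem~\cite{Lew78}, we can change variables so that the rows $c_i$ satisfy $\sum_i\norm{c_i}^{p-2}c_ic_i^T=\Id$. Taking traces gives $\sum_i\norm{c_i}^p=d'$. H\"older's inequality then gives $\sum_i\ip{c_i}{x}^p\ge (d')^{1-r}\norm{x}^p$. Set $b_i=(n/2d')^{1/p}c_i$, so that $\sum_i\norm{b_i}^p=n/2$.
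\end{proof}

\begin{lemma}[Balanced signs]\label{lem:gsw}
Given vectors $\psi_1,\dots,\psi_n$ of norm at most $1$, one can efficiently sample $\sigma\in\{\pm1\}^n$ with the following property. There is a centered Gaussian vector $g\in\R^n$ with
\[
\mathrm{Cov}(g)\preceq\Id,\qquad \mathrm{Cov}\Bigl(\sum_ig_i\psi_i\Bigr)\preceq\Id,
\]
such that $\E\,\nu(\sigma)\lesssim\E\,\nu(g)$ for every seminorm $\nu$ on $\R^n$.
\end{lemma}
\begin{proof}
Let $\Psi$ have columns $\psi_i$, and let $U$ have columns $(e_i,\psi_i)/\sqrt2$. The columns of $U$ have norm at most $1$. The Gram--Schmidt walk therefore returns signs with $\E e^{\ip{U\sigma}{v}}\le e^{C\norm{v}^2}$ for all $v$~\cite{BDGL18,HSSZ24}. Let $\Sigma=(\Id+\Psi^T\Psi)^{-1}$. Taking $v=U(U^TU)^{-1}\theta$ gives $\E e^{\ip{\sigma}{\theta}}\le e^{2C\theta^T\Sigma\theta}$ for all $\theta$.

Let $g\sim N(0,\Sigma)$. Both covariance bounds hold. Talagrand's comparison inequality~\cite[Section 8.6]{Ver18} states that a centered process whose increments are subgaussian in the metric of a Gaussian process has expected supremum at most a constant times that of the Gaussian process. Apply it to $\ip{\sigma}{\theta}$ and $\ip{g}{\theta}$, with $\theta$ in the dual unit ball of $\nu$.
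\end{proof}

The next lemma is proved in Appendix~\ref{app:prelim}.

\begin{lemma}[Chaining]\label{lem:chain}
Let $|x|_\infty=\max_i|\ip{v_i}{x}|$ for at most $(2d)^p$ vectors $v_i$ in the unit ball of a Euclidean space of dimension at most $d$. Let $\cK$ be a symmetric convex body in that ball. Let $X$ be a centered Gaussian random $k$-linear map, $k\le2p$, with values in a finite-dimensional space with norm $\norm{\cdot}_*$. Suppose that for all $x_1,\dots,x_k\in\cK$ and all linear functionals $f$ of norm at most $1$,
\[
\E\norm{X(x_1,\dots,x_k)}_*\le\mu,\qquad
\mathrm{Var}\,f(X(x_1,\dots,x_k))\le\lambda^2\min_l|x_l|_\infty^2 .
\]
Then $\E\sup_{\cK^k}\norm{X}_*\lesssim(\mu+\lambda\sqrt L)L$. If $X$ is real valued, the variance condition alone gives the bound $O(\lambda L^{3/2})$.
\end{lemma}

\section{Constructing Small Embeddings}\label{sec:upper}

In this section, we give a procedure that removes a constant fraction of the rows. We then iterate it.

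\paragraph{Overview of our approach.} In Lewis position, it is enough to control the additive error on the body $\{F_A\le\kappa\}$, which lies in the unit ball. Deleting or doubling rows according to signs $\sigma_i$ changes the moment tensor by $\sum_i\sigma_i\,b_i^{\otimes(p-1)}\otimes b_i$. We split the features $b_i^{\otimes(p-1)}$ at a spectral threshold $\gamma$. The part below the threshold contributes an error of about $\sqrt\gamma$. The part above it is shared by many rows, and can be cancelled by moving rows a relative distance of about $1/\sqrt\gamma$. The moves create a second-order error of about $\kappa/\gamma$. Choosing $\gamma\approx\kappa^{2/3}$ gives a relative error of about $\kappa^{-2/3}$, which explains the exponent $3/2$.

\subsection{Balancing and Moving Rows}

For a set $I$ of rows, let $B_I$ have rows $b_i$ and let $M_I$ have rows $b_i^{\otimes(p-1)}$, for $i\in I$. Put $C_I=M_I^TM_I$. We write $C_I^+$ for its pseudoinverse.

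\begin{algorithm}[h]
\caption{\textsc{Balance-and-Move}}
\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A matrix $A$ with $n\le d^p$ rows, where $\kappa=n/(2d^r)\ge C_0L^3$ for a large constant $C_0$.
\Statex \textbf{Output:} A matrix $A'$ with at most $7n/8$ rows.
\State Compute the rows $b_i$ of Lemma~\ref{lem:lewis}. Set $\gamma=\kappa^{2/3}L$.
\State Partition $\{i:\norm{b_i}\le1\}$ into $I$ and $J$ with $|I|\ge|J|$ and $C_I\preceq3C_J+\gamma\Id$.\label{line:split}
\State Draw $\sigma\in\{\pm1\}^I$ from Lemma~\ref{lem:gsw} with $\psi_i=b_i^{\otimes p}$. Negate $\sigma$ if most entries are $+1$.
\State Let $\Pi$ project onto the eigenspaces of $C_J$ with eigenvalue at least $\gamma$.
\State Set $Q=M_JC_J^+\Pi M_I^T$ and $V=-Q\diag(\sigma)B_I$. Let $v_j$, $j\in J$, be the rows of $V$.
\State For $i\in I$, delete $b_i$ if $\sigma_i=-1$, and multiply it by $2^{1/p}$ otherwise.
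\State For $j\in J$, replace $b_j$ by $b_j+v_j$.
\State \Return all remaining rows, in the original variables.
\end{algorithmic}
\end{algorithm}

Since $|I|\ge n/4$, at least $n/8$ rows are deleted. The assumption on $\kappa$ gives $\sqrt\kappa\le\gamma\le\kappa$. We first check that the partition exists and that $Q$ is well spread.

\begin{claim}
With probability at least $1/2$, a uniformly random partition, with the larger part named $I$, satisfies line~\ref{line:split}.
\end{claim}
\begin{proof}
Let $y_i=(C_{I\cup J}+\gamma\Id)^{-1/2}b_i^{\otimes(p-1)}$. Then $\norm{y_i}^2\le1/\gamma$ and $\sum_iy_iy_i^T\preceq\Id$, so $\norm{\sum_i(y_iy_i^T)^2}\le1/\gamma$. The $y_i$ span at most $n$ dimensions. The tail bound for matrix Rademacher series~\cite{Tro12} gives, for independent signs $\xi_i$,
\[
\Pr\Bigl[\bigl\lVert\textstyle\sum_i\xi_iy_iy_i^T\bigr\rVert>1/2\Bigr]\le2ne^{-\gamma/8}\le1/2 .
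\]
Outside this event, $\pm(C_I-C_J)\preceq(C_I+C_J+\gamma\Id)/2$, which gives the claim.
\end{proof}

\begin{claim}\label{cl:Q}
We have $M_J^TQ=\Pi M_I^T$ and $\norm{Q}\le2$. Every row and every column of $Q$ has norm at most $2/\sqrt\gamma$.
\end{claim}
\begin{proof}
The identity holds because $C_JC_J^+\Pi=\Pi$. Let $R=(C_J^+)^{1/2}\Pi$, so that $Q=(M_JR)(M_IR)^T$. We have $\norm{M_JR}\le1$, and $\norm{M_IR}^2=\norm{RC_IR}\le4$ by line~\ref{line:split}. Since $\norm R\le1/\sqrt\gamma$, all rows of $M_JR$ and $M_IR$ have norm at most $1/\sqrt\gamma$, as in the leverage score bound of~\cite{AAMMR22}. The bounds on $Q$ follow.
\end{proof}

\subsection{Theoretical Guarantees}

We work in the variables of Lemma~\ref{lem:lewis} and condition on $I$ and $J$. Let
\[
\cK=\{x:F_A(x)\le\kappa\},\qquad |x|_\infty=\max_{i\in I\cup J}|\ip{b_i}{x}|,\qquad Z=\sum_{i\in I}\sigma_ib_i^{\otimes p}.
\]
The body $\cK$ lies in the unit ball. Given $x_1,\dots,x_p$, write $x_{-l}$ for the tensor product of all of them except $x_l$. Define the $p$-linear form
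\[
X(x_1,\dots,x_p)=\ip{Z}{x_1\otimes\dots\otimes x_p}-\sum_{l=1}^p\ip{Z}{(\Pi x_{-l})\otimes x_l}.
\]
Claim~\ref{cl:Q} gives $M_J^TV=-\Pi M_I^T\diag(\sigma)B_I$. Hence
$\sum_{j\in J}\ip{b_j}{x}^{p-1}\ip{v_j}{x}=-\ip{Z}{(\Pi x^{\otimes(p-1)})\otimes x}$.
Expanding $\ip{b_j+v_j}{x}^p$, we obtain
\begin{equation}\label{eq:expand}
F_{A'}(x)-F_A(x)=X(x,\dots,x)+\sum_{k=2}^p\binom pk\sum_{j\in J}\ip{b_j}{x}^{p-k}\ip{v_j}{x}^k .
\end{equation}
We control the two terms through
\[
\nu_1(\sigma)=\sup_{\cK^p}|X|,\qquad \nu_2(\sigma)=\sup_{x\in\cK}\norm{Vx}_p .
\]
Both are seminorms of $\sigma$, so negating $\sigma$ does not change them. By Lemma~\ref{lem:gsw}, we may replace $\sigma$ by the Gaussian vector $g$ when bounding their expectations. We do so in the next two proofs.

\begin{lemma}[First-order error]\label{lem:first}
$\E\,\nu_1(\sigma)\lesssim\sqrt\gamma\,L^{3/2}$.
\end{lemma}
\begin{proof}
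Fix $x_1,\dots,x_p\in\cK$ and an index $l$. Since $Z$ is symmetric,
\[
X(x_1,\dots,x_p)=\ip{Z}{y\otimes x_l}-\sum_{k\ne l}\ip{Z}{(\Pi x_{-k})\otimes x_k},\qquad y=(\Id-\Pi)x_{-l}.
\]
We have $\norm y\le1$ and $y^TC_Jy\le\gamma$. Using $\mathrm{Cov}(g)\preceq\Id$, the first term has variance at most
\[
\sum_{i\in I}\ip{b_i^{\otimes(p-1)}}{y}^2\ip{b_i}{x_l}^2\le|x_l|_\infty^2\,y^TC_Iy\le4\gamma|x_l|_\infty^2 .
\]
For the other terms we use $\mathrm{Cov}(Z)\preceq\Id$ and $\Pi\preceq C_J/\gamma$. The term with index $k\neq l$ has variance at most
\[
\norm{\Pi x_{-k}}^2\le\frac1\gamma\sum_{j\in J}\prod_{h\ne k}\ip{b_j}{x_h}^2\le\frac{|x_l|_\infty^2}{\gamma}\sum_{j\in J}\prod_{h\ne k,l}\ip{b_j}{x_h}^2 .
\]
The last product has $p-2\ge r$ factors, each at most $1$. Keep any $r$ of them and apply H\"older's inequality with exponent $r$. Since $\sum_j\ip{b_j}{x_h}^{2r}\le\kappa$ for each $h$, the last sum is at most $\kappa$.

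Finally, $\kappa/\gamma\le\gamma$. So $\mathrm{Var}\,X(x_1,\dots,x_p)\lesssim\gamma|x_l|^2_\infty$ for every $l$, and Lemma~\ref{lem:chain} applies.
\end{proof}

\begin{lemma}[Size of the moves]\label{lem:second}
$\E\,\nu_2(\sigma)\lesssim\kappa^{1/p}\gamma^{-1/2}L^{3/2}$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:chain} to the map $x\mapsto Vx\in\ell_p^J$. For $x\in\cK$, Gaussian moments, H\"older's inequality and Claim~\ref{cl:Q} give
\[
\E\norm{Vx}_p^p\lesssim\sum_j\Bigl(\sum_iQ_{ji}^2\ip{b_i}{x}^2\Bigr)^r
\le\Bigl(\frac4\gamma\Bigr)^{r-1}\sum_{i,j}Q_{ji}^2\ip{b_i}{x}^p\le\Bigl(\frac4\gamma\Bigr)^r\kappa .
\]
Thus we can take $\mu\lesssim\kappa^{1/p}\gamma^{-1/2}$.

For a unit vector $w$, Claim~\ref{cl:Q} also gives $\norm{Qw}_p\le\norm{Qw}^{2/p}\norm{Qw}_\infty^{1-2/p}\le2\gamma^{1/p-1/2}$. By duality, $\norm{Q^Tf}\le2\gamma^{1/p-1/2}$ for every $f$ in the unit ball of the dual of $\ell_p^J$. Moreover,
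\[
\mathrm{Var}\,\ip{f}{Vx}\le\sum_i(Q^Tf)_i^2\ip{b_i}{x}^2\le\norm{Q^Tf}^2|x|_\infty^2 .
\]
Since $\gamma\le\kappa$, we can take $\lambda=2\kappa^{1/p}\gamma^{-1/2}$.
\end{proof}

\begin{theorem}[Main Upper Bound]\label{thm:upper}
For every even $p\ge4$,
\[
N_p(d,\eps)\lesssim\frac{d^{p/2}\log^3(2d)}{\eps^{3/2}},\qquad
N_p(d,\eps)\le S_p(d,\eps)\lesssim\min\Bigl\{\frac{d^{p/2}}{\eps^2},\ \frac{d^{(p+1)/2}}{\eps},\ d^p\Bigr\}.
\]
\end{theorem}
\begin{proof}
By Fact~\ref{fact:known}, we may start with at most $d^p$ rows. Consider one call to Algorithm~\ref{alg}, and put
\[
\rho=\sqrt{\nu_1(\sigma)/\kappa}+2^{r}\nu_2(\sigma)/\kappa^{1/p}.
\]
Lemmas~\ref{lem:first} and~\ref{lem:second} and Jensen's inequality give $\E\rho\lesssim\kappa^{-1/3}L$. If $\rho\le1$ and $F_A(x)=\kappa$, then \eqref{eq:expand} and H\"older's inequality give
\[
\frac{|F_{A'}(x)-F_A(x)|}{\kappa}\le\frac{\nu_1}{\kappa}+\sum_{k=2}^p\binom pk\Bigl(\frac{\nu_2}{\kappa^{1/p}}\Bigr)^k\le\rho^2 .
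\]
By homogeneity, $A'$ is then a $\rho^2$-embedding of $A$.

Repeat the algorithm while there are more than $m=Cd^rL^3\eps^{-3/2}$ rows, for a large constant $C$. The values $\kappa_t$ in successive rounds decrease geometrically and exceed $CL^3\eps^{-3/2}/2$. Hence $\E\sum_t\rho_t\lesssim C^{-1/3}\sqrt\eps$. With probability at least $9/10$ we have $\sum_t\rho_t\le\sqrt{\eps/2}$, and so $\sum_t\rho_t^2\le\eps/2$. Multiplying the distortions shows that the final matrix is an $\eps$-embedding. This proves the first bound.

For the second bound, Fact~\ref{fact:known} supplies the first and last terms. For the middle term, run the algorithm with $J=\emptyset$, omitting the conditions on $C_I$ and $\kappa$. No row moves, and the relative error of a round is at most $\norm{Z}_{\rm inj}/\kappa$. The injective norm is at most twice the maximum over a net of $e^{O(d)}$ tuples of unit vectors. For Gaussian coefficients $g$, each of these values has variance at most $1$. So Lemma~\ref{lem:gsw} gives $\E\norm Z_{\rm inj}\lesssim\sqrt d$. If we stop at $m$ rows, the expected errors sum to $O(d^{r+1/2}/m)$. Take $m=Cd^{r+1/2}/\eps$.
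\end{proof}

\paragraph{Remark.} The algorithm never evaluates $\nu_1$ or $\nu_2$. Besides finding Lewis positions, for which see~\cite{CP15,FLPS22}, it only uses the Gram--Schmidt walk and linear algebra in dimension $O(d^p)$.

\section{Lower Bounds}\label{sec:lower}

In this section, we show that Theorem~\ref{thm:upper} is tight up to logarithmic factors. The proofs of Lemmas~\ref{lem:rigid} and~\ref{lem:good} are in Appendix~\ref{app:lower}.

\paragraph{Overview of our approach.} We hide one sign in each of $n$ rows, which come in groups of size $s$. Within a group, the rows agree except in their last block. A single test can therefore collect a signal of size $\sqrt s$ from the whole group. This makes the signs detectable from an embedding as long as $n\lesssim d^r\sqrt s/\eps$. Imitating a group with fewer rows requires moves of size about $1/\sqrt s$, and a nonnegative polynomial limits the moves to about $\sqrt\eps$. So we can take $s\approx\min\{d,1/\eps\}$. For coresets there are no moves, and we can take $s\approx\min\{d,1/\eps^2\}$.

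\subsection{A Rigid Family of Matrices}

Our matrices have $pd$ columns, which affects the final bounds only by constants. We assume that $d$ exceeds a sufficiently large constant.

\begin{lemma}[Rigid directions]\label{lem:rigid}
There is a constant $c_0\in(0,1)$ such that the following holds with $K=\lfloor c_0d^r\rfloor$. There are unit vectors $g_k,z_k\in\R^d$ and weights $\theta_k\in[1/2,1]$, for $k\in[K]$, such that $G(a)=\sum_k\theta_k\ip{a}{g_k}^p$ and $\cZ=\{\pm z_k:k\in[K]\}$ satisfy:
\begin{enumerate}
\item[(i)] $\sum_k\ip{a}{g_k}^p\le2$ for every unit vector $a$;
\item[(ii)] $\ip{z_k}{g_k}\ge(4/5)^{1/p}$ and $G(z_k)=1$ for every $k$;
\item[(iii)] $1-G(a)\gtrsim\dist(a,\cZ)^2$ for every unit vector $a$.
\end{enumerate}
\end{lemma}

\paragraph{The instance.} Let $c_1$ be a small constant, fixed below. Choose an integer $s$ and define $q$ and $n$ so that
\begin{equation}\label{eq:params}
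1\le s\le d,\qquad \eps\sqrt s\le c_1,\qquad q=\min\Bigl\{d^{p-1},\Bigl\lfloor\frac{c_1K}{\eps\sqrt s}\Bigr\rfloor\Bigr\},\qquad n=qs .
\end{equation}
Note that $K\le n\le d^p$. Rows are indexed by $e=(u,j)\in[q]\times[s]$, and we call $u$ the group of $e$. Draw independent uniform labels in $[K]$: a label $k(u,l)$ for every group $u$ and every $l<p$, and a label $k(e)$ for every row $e$. For $e=(u,j)$, put
\[
g_{e,l}=g_{k(u,l)}\quad(l<p),\qquad g_{e,p}=g_{k(e)},
\]
and define $z_{e,l}$ in the same way. For $\sigma\in\{\pm1\}^n$, let $A^\sigma$ have rows
\[
a^\sigma_e=(z_{e,1},\dots,z_{e,p-1},\sigma_ez_{e,p})\in\cZ^p\subset(\R^d)^p .
\]

\begin{claim}[Embeddings stay close to $\cZ^p$]\label{cl:pin}
Let $B$ be an $\eps$-embedding of $A^\sigma$. Write its rows as $b_i=w_i^{1/p}y_i$, with $w_i\ge0$ and $\norm{y_i}^2=p$. Then
\[
\sum_iw_i\le2n,\qquad\sum_iw_i\dist(y_i,\cZ^p)^2\lesssim\eps n .
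\]
\end{claim}
\begin{proof}
Write $a=(a_1,\dots,a_p)$ with $a_l\in\R^d$. Each of the forms $\norm a^p$, $\norm{a_l}^p$ and $G(a_l)$ is a nonnegative mixture of forms $\ip ax^p$. For the two norms, average over a Gaussian $x$. So the sum of each form over the rows of $B$ is within a factor $1\pm\eps$ of its sum over the rows of $A^\sigma$. The form $\norm a^p$ gives the first bound. Now let
\[
h(a)=\sum_l\bigl(\norm{a_l}^p-G(a_l)\bigr)+\Bigl(\sum_l\norm{a_l}^p-p^{1-r}\norm a^p\Bigr).
\]
This form vanishes on $\cZ^p$, so $\sum_iw_ih(y_i)\lesssim\eps n$.

It remains to show that $h(a)\gtrsim\dist(a,\cZ^p)^2$ when $\norm a^2=p$. For $t\ge0$ we have $t^r-1-r(t-1)\ge(t-1)^2$. Summing this over $t=\norm{a_l}^2$ shows that the second bracket in $h$ is at least $\sum_l(\norm{a_l}-1)^2$. By Lemma~\ref{lem:rigid}(iii), every term in the first sum is nonnegative, and
\[
\dist(a_l,\cZ)^2\lesssim(\norm{a_l}-1)^2+\norm{a_l}^p-G(a_l).
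\]
Indeed, if $\norm{a_l}\ge1/2$, apply (iii) to $a_l/\norm{a_l}$. Otherwise the first term on the right already suffices. Sum over $l$.
\end{proof}

\subsection{Theoretical Guarantees}

We test an embedding with the form
\[
W_\sigma(a)=\sum_e\sigma_e\prod_{l=1}^p\ip{a_l}{g_{e,l}}=\sum_u\ip{a_p}{t_u}\prod_{l<p}\ip{a_l}{g_{k(u,l)}},\qquad t_u=\sum_{j}\sigma_{(u,j)}\,g_{(u,j),p}.
\]
It is multilinear in the blocks of $a$. Let $\Gamma_{ee'}=\prod_l\ip{z_{e,l}}{g_{e',l}}$. For any two sign vectors $\sigma$ and $\tau$, we have $W_\tau(a_e^\sigma)=\sigma_e(\Gamma\tau)_e$. To measure the error in the test, define
\[
F_l(x)=\sum_e\ip{z_{e,l}}{x}^p,\qquad
D_\sigma=\sqrt s\sum_u\Bigl(F_p(t_u/\sqrt s)+\sum_{l<p}F_l(g_{k(u,l)})\Bigr).
\]

\begin{lemma}[Good signs]\label{lem:good}
There are a constant $C_1$, independent of $c_1$, and a choice of labels such that at least half of all $\sigma\in\{\pm1\}^n$ satisfy:
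\begin{enumerate}
\item[(a)] $\sigma^T\Gamma\sigma\ge n/2$ and $\norm{\Gamma\sigma}^2+\norm{\Gamma^T\sigma}^2\le C_1n$;
\item[(b)] $D_\sigma\le C_1q\sqrt s\,(s+n/K)$;
\item[(c)] $\norm{W_\sigma}_{\rm inj}\le C_1\sqrt s\,L^{7/2}$.
\end{enumerate}
\end{lemma}

Fix these labels, and call such sign vectors \emph{good}.

\begin{claim}\label{cl:test}
If $c_1$ is small enough, $\tau$ is good, and $B$ is an $\eps$-embedding of $A^\sigma$ with rows $b_i$, then $|\sum_iW_\tau(b_i)-\sigma^T\Gamma\tau|\le n/16$.
\end{claim}
\begin{proof}
For independent uniform signs $\xi_l$,
\[
\prod_l\ip{a_l}{x_l}=\frac1{p!}\,\E\Bigl[\xi_1\cdots\xi_p\,\ip{a}{(\xi_1x_1,\dots,\xi_px_p)}^p\Bigr].
\]
Also, $F_{A^\sigma}(\xi_1x_1,\dots,\xi_px_p)\le p^{p-1}\sum_lF_l(x_l)$ for every $\sigma$ and $\xi$. Apply these two facts to the term of each group in $W_\tau$, writing $t_u=\sqrt s\cdot(t_u/\sqrt s)$. By Lemma~\ref{lem:good}(b) and \eqref{eq:params}, the error is at most a constant times
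\[
\eps D_\tau\le C_1n\bigl(\eps\sqrt s+\eps q\sqrt s/K\bigr)\le2C_1c_1n.\qedhere
\]
\end{proof}

\begin{lemma}[Encoding]\label{lem:encode}
Under \eqref{eq:params}, $S_p(pd,\eps)\gtrsim n$. If also $\eps s\le c_2L^{-7}$ for a small constant $c_2\le c_1$, then $N_p(pd,\eps)\gtrsim n/L$.
\end{lemma}
\begin{proof}
Suppose every $A^\sigma$ has an $\eps$-embedding with at most $m\le n$ rows $b_i^\sigma$. For each good $\sigma$ we will construct a \emph{summary} $\omega_\sigma$, a weight function on $\cZ^p$, such that
\begin{equation}\label{eq:summary}
\Bigl|\sum_{\zeta}\omega_\sigma(\zeta)W_\tau(\zeta)-\sum_iW_\tau(b_i^\sigma)\Bigr|\le\frac n{16}\qquad\text{for all good }\tau .
\end{equation}
We first show that this forces many distinct summaries. Suppose $\sigma$ and $\tau$ are good and $\omega_\sigma=\omega_\tau$. By Claim~\ref{cl:test}, both $\sigma^T\Gamma\tau$ and $\tau^T\Gamma\tau$ are within $n/8$ of $\sum_\zeta\omega_\sigma(\zeta)W_\tau(\zeta)$. Hence $\ip{\Gamma^T\sigma}{\tau}\ge n/4$. For fixed good $\sigma$, Hoeffding's inequality and Lemma~\ref{lem:good}(a) show that this holds for at most a fraction $e^{-n/(32C_1)}$ of all $\tau$. So there are at least
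\begin{equation}\label{eq:count}
\tfrac12e^{n/(32C_1)}
\end{equation}
distinct summaries.

\emph{Coresets.} A coreset gives weights $w_e\ge0$ to at most $m$ rows $a_e^\sigma$, and $\sum_ew_e\le2n$ by Claim~\ref{cl:pin}. Let the summary give weight $\lfloor w_e\rfloor$ to $a_e^\sigma$. The left side of \eqref{eq:summary} is then at most $\sqrt m\,\norm{\Gamma\tau}\le\sqrt{C_1mn}$. The summary is determined by $m$ indices, their signs and their integer weights. The number of possibilities is at most
\[
\binom nm2^m\binom{2n+m}{m}\le(3en/m)^{2m}.
\]
Take $m=\lfloor\beta n\rfloor$ for a small enough constant $\beta$. Then \eqref{eq:summary} holds, and this count contradicts \eqref{eq:count}.

\emph{General embeddings.} Write $b_i^\sigma=w_i^{1/p}y_i$ as in Claim~\ref{cl:pin}, and let $\zeta_i\in\cZ^p$ be nearest to $y_i$. By multilinearity, Cauchy--Schwarz and Lemma~\ref{lem:good}(c), every good $\tau$ satisfies
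\[
\sum_iw_i|W_\tau(y_i)-W_\tau(\zeta_i)|\lesssim\norm{W_\tau}_{\rm inj}\sum_iw_i\norm{y_i-\zeta_i}\lesssim\sqrt s\,L^{7/2}\cdot\sqrt\eps\,n .
\]
The left side is therefore at most $n/32$ if $c_2$ is small. Let the summary give each $\zeta_i$ the weight $w_i$, rounded down to a multiple of $n^{-2}$. Since $|W_\tau|\le n$ on $\cZ^p$, rounding adds an error of at most $1$, and \eqref{eq:summary} holds. There are at most $((2K)^p(2n^3+1))^m=e^{O(mL)}$ such summaries. Comparing with \eqref{eq:count} gives $m\gtrsim n/L$.
\end{proof}

\begin{theorem}[Main Lower Bound]\label{thm:lower}
For every even $p\ge4$,
\begin{align*}
S_p(d,\eps)&\gtrsim\min\Bigl\{\frac{d^{p/2}}{\eps^2},\ \frac{d^{(p+1)/2}}{\eps},\ d^p\Bigr\},\\
N_p(d,\eps)&\gtrsim\frac1{\log^{11}(2d)}\min\Bigl\{\frac{d^{p/2}}{\eps^{3/2}},\ \frac{d^{(p+1)/2}}{\eps},\ d^p\Bigr\}.
\end{align*}
\end{theorem}
\begin{proof}
Both quantities are nondecreasing in $d$, and the bounds are trivial for bounded $d$. It therefore suffices to prove them with $pd$ in place of $d$ on the left, for large $d$. By \eqref{eq:params},
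\[
n\gtrsim\min\{d^r\sqrt s/\eps,\ sd^{p-1}\}.
\]

For coresets, take $s=\min\{d,\lfloor c_1^2/\eps^2\rfloor\}$. If $s=0$, then $\eps\gtrsim1$ and Fact~\ref{fact:known} gives the bound. Otherwise $n\gtrsim\min\{d^r/\eps^2,d^{r+1/2}/\eps,d^p\}$, and Lemma~\ref{lem:encode} applies.

For general embeddings, take $s=\min\{d,\lfloor c_2/(\eps L^7)\rfloor\}$. If $s=0$, then $\eps^{-3/2}\lesssim L^{11}$ and Fact~\ref{fact:known} again suffices. Otherwise $\eps\sqrt s\le\eps s\le c_1$ and $s\gtrsim L^{-7}\min\{d,1/\eps\}$. Since $p-1\ge r+1$, we get $n\gtrsim L^{-7}\min\{d^r/\eps^{3/2},d^{r+1/2}/\eps,d^p\}$. Lemma~\ref{lem:encode} completes the proof.
\end{proof}

\paragraph{Remark.} The theorem fails if rows may have negative weights. After a change of variables as in Lemma~\ref{lem:lewis}, we have $F_A(x)=\ip{T}{x^{\otimes p}}\ge d^{-r}\norm x^p$, where $T$ is a convex combination of $p$-th powers of unit vectors. Let $\delta=\eps d^{-r}$. Some average of $\lceil1/\delta\rceil$ sampled terms leaves a residual $R$ with $\norm R^2\le\delta$. Now apply the greedy step of~\cite{FKKV05}: while a unit vector $x$ has $|\ip{R}{x^{\otimes p}}|>\delta$, subtract $\ip{R}{x^{\otimes p}}x^{\otimes p}$ from $R$. Each step lowers $\norm R^2$ by more than $\delta^2$. This yields a $(1\pm\eps)$-approximation by $O(d^r/\eps)$ signed powers.

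\section{Conclusion}

For every fixed even $p\ge4$, we have determined the size of $\ell_p$ subspace embeddings up to polylogarithmic factors, and the size of coresets up to constants. The two differ by a factor of about $d^{1/4}$ at $\eps=d^{-1/2}$. They agree, up to logarithms, once $\eps\le1/d$. We have not optimized the logarithms in the bounds on $N_p$, and we do not know whether any are necessary. The dependence on $p$, and a construction running in nearly linear time, also remain open.

\begin{thebibliography}{BDGJN77}
\small
\bibitem[AAMMR22]{AAMMR22} R. Addanki, D. Arbour, T. Mai, C. Musco, and A. Rao. Sample constrained treatment effect estimation. \emph{NeurIPS}, 2022.
\bibitem[BDGJN77]{BDGJN77} G. Bennett, L. E. Dor, V. Goodman, W. B. Johnson, and C. M. Newman. On uncomplemented subspaces of $L_p$, $1<p<2$. \emph{Israel J. Math.}, 1977.
\bibitem[BDGL18]{BDGL18} N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. \emph{STOC}, 2018.
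\bibitem[BLM89]{BLM89} J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.}, 1989.
\bibitem[CP15]{CP15} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem[dDK21]{dDK21} P. J. di Dio and M. Kummer. The multidimensional truncated moment problem: Carath\'eodory numbers from Hilbert functions. \emph{Math. Ann.}, 2021.
\bibitem[FKKV05]{FKKV05} W. Fernandez de la Vega, M. Karpinski, R. Kannan, and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. \emph{STOC}, 2005.
\bibitem[FLPS22]{FLPS22} M. Fazel, Y. T. Lee, S. Padmanabhan, and A. Sidford. Computing Lewis weights to high precision. \emph{SODA}, 2022.
\bibitem[GR07]{GR07} O. Gu\'edon and M. Rudelson. $L_p$-moments of random vectors via majorizing measures. \emph{Adv. Math.}, 2007.
\bibitem[HSSZ24]{HSSZ24} C. Harshaw, F. S\"avje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.}, 2024.
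\bibitem[KL19]{KL19} Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. \emph{COLT}, 2019.
\bibitem[Lew78]{Lew78} D. R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 1978.
\bibitem[Li26a]{Li26a} Y. Li. Optimal embeddings of constant-dimensional subspaces of $L^p$ into $\ell_p^N$. arXiv:2607.11747, 2026.
\bibitem[Li26b]{Li26b} Y. Li. A near-optimal lower bound for $\ell_p$-subspace embeddings. arXiv:2608.14201, 2026.
\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[LWW21]{LWW21} Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. \emph{SIAM J. Comput.}, 2021.
\bibitem[PT20]{PT20} J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. \emph{Discrete Comput. Geom.}, 2020.
\bibitem[Rez92]{Rez92} B. Reznick. Sums of even powers of real linear forms. \emph{Mem. Amer. Math. Soc.}, 1992.
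\bibitem[RR26]{RR26} V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
\bibitem[Sch11]{Sch11} G. Schechtman. Tight embedding of subspaces of $L_p$ in $\ell_p^n$ for even $p$. \emph{Proc. Amer. Math. Soc.}, 2011.
\bibitem[Tro12]{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[WZTE18]{WZTE18} T. Wang, J.-Y. Zhu, A. Torralba, and A. A. Efros. Dataset distillation. arXiv:1811.10959, 2018.
\end{thebibliography}

\appendix
\section{Appendix}

Appendix~\ref{app:prelim} proves the chaining lemma of Section~\ref{sec:prelim}. Appendix~\ref{app:lower} proves the two lemmas deferred from Section~\ref{sec:lower}.

\subsection{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
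The dual Sudakov inequality~\cite[Section 3.3]{LT91} states that, for any seminorm $|\cdot|$, the Euclidean unit ball is covered by $\exp(O((\E|g|/t)^2))$ sets of $|\cdot|$-diameter at most $t$. Here $g$ is a standard Gaussian vector. In our case $\E|g|_\infty\lesssim\sqrt L$.

So for each $0\le h\le H=\lceil\log_2d\rceil$, we can partition $\cK$ into $\exp(O(2^h))$ parts of $|\cdot|_\infty$-diameter at most $2^{-h/2}\sqrt L$. Refine the last partition so that its parts also have diameter at most $1/(2k)$ in the norm with unit ball $\cK$. By the volume bound, this multiplies the number of parts by $e^{O(d)}$, which keeps it at $\exp(O(2^H))$. Choose a representative in every part. Let $\pi_hx$ be the representative of $x$ at level $h$, and let $\pi_{-1}x=0$.

Changing one argument at a time shows that
\[
\norm{X(x_1,\dots,x_k)-X(\pi_Hx_1,\dots,\pi_Hx_k)}_*\le\tfrac12\sup_{\cK^k}\norm X_* .
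\]
Up to a factor of $2$, it therefore suffices to bound the norm of
\[
X(\pi_Hx_1,\dots,\pi_Hx_k)=\sum_{h=0}^H\sum_{l=1}^kX(\pi_hx_1,\dots,\pi_hx_{l-1},\ \pi_hx_l-\pi_{h-1}x_l,\ \pi_{h-1}x_{l+1},\dots,\pi_{h-1}x_k).
\]
As the $x_l$ vary, the term indexed by $(h,l)$ ranges over $\exp(O(2^h))$ Gaussian vectors. Its $l$-th argument lies in $2\cK$ and has $|\cdot|_\infty$-seminorm $O(2^{-h/2}\sqrt L)$. So each of these vectors has expected norm at most $2\mu$, and variance $O(\lambda^22^{-h}L)$ under every functional of norm at most $1$. By Gaussian concentration and a union bound, the expected maximum of their norms is $O(\mu+\lambda\sqrt L)$. There are $O(L)$ pairs $(h,l)$, which gives the lemma.

In the real-valued case we can take $\mu=\lambda$, because $|x|_\infty\le1$ on $\cK$.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $\phi>0$ be a sufficiently small constant, and put $\eta=\phi^p/2$.

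\emph{Step 1: choosing the $g_k$.} We find unit vectors $g_k$ such that every unit vector $a$ has a set $H\subseteq[K]$ with
\begin{equation}\label{eq:head}
\sum_{k\in H}\ip{a}{g_k}^2\le1+\eta,\qquad\sum_{k\notin H}\ip a{g_k}^p\le\eta .
\end{equation}
Take a $K\times d$ standard Gaussian matrix. A fixed submatrix with $j$ rows has norm greater than $\sqrt d+\sqrt j+t$ with probability at most $e^{-t^2/2}$. Use $t^2=6j\log(eK/j)$ and a union bound over all $j$ and all submatrices. With probability at least $3/4$, every submatrix with $j$ rows has norm at most $\sqrt d+4\sqrt{j\log(eK/j)}$. For large $d$, with probability at least $3/4$, all rows have norm at least $(1-\eta/8)\sqrt d$. Fix a matrix with both properties, and let the $g_k$ be its normalized rows.

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the sorted values $|\ip a{g_k}|$. For every $j$,
\[
\sqrt j\,\alpha_j\le(\alpha_1^2+\dots+\alpha_j^2)^{1/2}\le\frac{1+4\sqrt{j\log(eK/j)/d}}{1-\eta/8}.
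\]
Since $\sum_{j\le K}\log^r(eK/j)\lesssim K$, we get $\sum_{j>j_0}\alpha_j^p\lesssim j_0^{1-r}+K/d^r$. This sum is at most $\eta$ for a large constant $j_0$ and a small constant $c_0$. Let $H$ index the $j_0$ largest values. For large $d$, the last display also gives the first part of \eqref{eq:head}.

It follows from \eqref{eq:head} that, for every unit vector $a$,
\begin{equation}\label{eq:max}
\sum_k\ip a{g_k}^p\le(1+\eta)\max_k|\ip a{g_k}|^{p-2}+\eta\le2 .
\end{equation}
This proves (i). For $a=g_k$ we must have $k\in H$, so $\sum_{j\ne k}\ip{g_k}{g_j}^p\le2\eta=\phi^p$. Define the spherical cap $U_k=\{a:\norm a=1,\ \norm{a-g_k}\le\phi\}$. By the triangle inequality in $\ell_p$ and (i),
\begin{equation}\label{eq:rest}
\sum_{j\ne k}\ip a{g_j}^p\le(3\phi)^p\qquad\text{for }a\in U_k .
\end{equation}

\emph{Step 2: choosing the weights.} For $\theta\in[1/2,1]^K$, let $m_k(\theta)=\max_{U_k}G$. This is continuous in $\theta$. If $\theta_k=1$, then $m_k\ge1$. If $\theta_k=1/2$, then $m_k\le1/2+(3\phi)^p<1$ by \eqref{eq:rest}. By the Poincar\'e--Miranda theorem, some $\theta$ has $m_k(\theta)=1$ for all $k$. Fix it, and let $z_k\in U_k$ attain the maximum. Since $\ip{z_k}{g_k}\ge1-\phi^2/2$, property (ii) holds for small $\phi$.

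\emph{Step 3: quadratic growth.} If a unit vector $a$ is at distance at least $\phi$ from every $\pm g_k$, then \eqref{eq:max} gives
\[
G(a)\le1-\phi^2/2+2\eta\le1-\phi^2/4 .
\]
So (iii) holds at such points. By \eqref{eq:rest}, they include the boundary of each $U_k$. Hence $z_k$ is an interior maximizer.

Let $a(t)$ be a unit-speed geodesic in $U_k$, with velocity $v$. Since $a''=-a$,
\[
\frac{d^2}{dt^2}G(a)=p(p-1)\sum_j\theta_j\ip a{g_j}^{p-2}\ip v{g_j}^2-pG(a).
\]
The term $j=k$ of the sum is at most $\ip v{g_k-a}^2\le\phi^2$. By H\"older's inequality, \eqref{eq:rest} and (i), the other terms total at most $2(3\phi)^{p-2}$. Also, $G(a)\ge\frac12(1-\phi^2/2)^p\ge2/5$. As $p\ge4$, the second derivative is at most $-1$ for small $\phi$.

The cap is geodesically convex, so $G(a)\le1-\norm{a-z_k}^2/2$ on $U_k$. Since $G$ is even, the same argument covers $-U_k$. This proves (iii).
\end{proof}

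To prove Lemma~\ref{lem:good}, we need a bound for sums of random rank-one tensors.

\begin{claim}\label{cl:tensor}
Let $q\le d^{p-1}$. For $u\in[q]$ and $l\in[p]$, let $v_{u,l}$ be independent random vectors in the unit ball of $\R^d$, with $\norm{\E v_{u,l}v_{u,l}^T}\lesssim1/d$. Suppose each $v_{u,p}$ has a symmetric distribution. Then $\E\norm{\sum_uv_{u,1}\otimes\dots\otimes v_{u,p}}_{\rm inj}\lesssim L^3$.
\end{claim}
\begin{proof}
Let $|x|_\infty=\max_{u,l}|\ip{v_{u,l}}x|$. All suprema below are over vectors in the unit ball. Define
\[
R_l=\sup\sum_u\prod_{h\ne l}\ip{v_{u,h}}{x_h}^2\le q .
\]
For fixed $x_h$, the sum has expectation $O(q/d^{p-1})=O(1)$. By symmetrization, with independent standard Gaussians $\xi_u$,
\[
\E R_l\lesssim1+\E\sup\Bigl|\sum_u\xi_u\prod_{h\ne l}\ip{v_{u,h}}{x_h}\ip{v_{u,h}}{x'_h}\Bigr| .
\]
Given the $v_{u,h}$, this is the supremum of a Gaussian $2(p-1)$-linear form. Its variance is at most $R_l|x_h|_\infty^2$ for each $h\ne l$. To see this, bound the factor containing $x_h$ by $|x_h|_\infty$, bound the other unprimed factors by $1$, and sum the squares of the primed products. The same bound holds with $x'_h$. Lemma~\ref{lem:chain} gives $\E R_l\lesssim1+L^{3/2}\sqrt{\E R_l}$, so $\E R_l\lesssim L^3$.

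By symmetry, we may multiply the terms of the original tensor by independent signs. Replacing the signs by Gaussians costs a constant factor in the expected norm. Given the $v_{u,l}$, the resulting $p$-linear form has variance at most $R_l|x_l|_\infty^2$ for every $l$. Lemma~\ref{lem:chain} bounds its expected norm by $O(L^{3/2}\,\E\max_l\sqrt{R_l})=O(L^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Choose both the labels and $\sigma$ at random. We show that each of (a), (b) and (c) fails with probability at most $1/6$ when $C_1$ and $d$ are large. Averaging then gives a suitable choice of labels. By Lemma~\ref{lem:rigid}(i), for a unit vector $a$ and a uniform $k\in[K]$,
\begin{equation}\label{eq:moments}
\E\ip a{g_k}^p\le2/K,\qquad\E\ip a{g_k}^2\le(2/K)^{1/r}\lesssim1/d .
\end{equation}

\emph{Property (a).} By \eqref{eq:moments}, $\E\Gamma_{ee'}^2\lesssim d^{-p}$ for rows in different groups, and $\E\Gamma_{ee'}^2\lesssim1/d$ for distinct rows in the same group. Therefore
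\[
\E\norm\Gamma_F^2\lesssim n+ns/d+n^2/d^p\lesssim n .
\]
Both $\norm{\Gamma\sigma}^2$ and $\norm{\Gamma^T\sigma}^2$ have expectation $\E\norm\Gamma_F^2$. Also, $\E(\sigma^T\Gamma\sigma-\tr\Gamma)^2\le2\E\norm\Gamma_F^2$, and $\tr\Gamma\ge4n/5$ by Lemma~\ref{lem:rigid}(ii). Since $n\ge K$ is large, Markov's inequality gives (a).

\emph{Property (b).} Fix a group $u$ and an index $l<p$. The rows of group $u$ contribute at most $s$ to $F_l(g_{k(u,l)})$. The labels of the other rows are independent of $k(u,l)$. Hence $\E F_l(g_{k(u,l)})\le s+2n/K$. By the Khintchine and Jensen inequalities,
\[
\E F_p(t_u/\sqrt s)\lesssim\frac1s\sum_j\E F_p(g_{(u,j),p})\le1+2n/K .
\]
Thus $\E D_\sigma\lesssim q\sqrt s\,(s+n/K)$, and Markov's inequality gives (b).

\emph{Property (c).} Given the labels, $\E\norm{t_u}\le\sqrt s$, and changing one sign changes $\norm{t_u}$ by at most $2$. By the bounded differences inequality, with probability at least $11/12$ all groups satisfy $\norm{t_u}\le C\sqrt{sL}$, for a large constant $C$.

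Let $v_{u,p}=t_u/(C\sqrt{sL})$ when this vector has norm at most $1$, and let $v_{u,p}=0$ otherwise. For $l<p$, let $v_{u,l}=g_{k(u,l)}$. These vectors are independent, and $v_{u,p}$ is symmetric. By \eqref{eq:moments} and the identity $\E t_ut_u^T=s\,\E g_kg_k^T$, they satisfy the hypotheses of Claim~\ref{cl:tensor}. When no vector is truncated,
\[
W_\sigma=C\sqrt{sL}\,\sum_uv_{u,1}\otimes\dots\otimes v_{u,p}.
\]
Claim~\ref{cl:tensor} and Markov's inequality now give (c).
\end{proof}

\end{document}
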